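# Reusable Data Augmentation: A Representation Growth Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A small random subset of a symmetry group gives a fixed projection estimator the statistical benefit of full data augmentation. An augmentation set, however, is often chosen before the model. We ask: *How large must one set be in order to serve every feature space at once?* The known general guarantee grows like $\log|G|$ and says nothing for infinite groups. We answer the question for all compact groups, up to polynomial changes in the accuracy. Let $R_d$ count the irreducible representations of dimension at most $d$. Reducing the non-invariant part of the risk by a factor $\varepsilon$ in every model requires at least $\varepsilon\log R_{1/(3\sqrt\varepsilon)}$ transformations, and $C\varepsilon^{-2}\log(2R_{\varepsilon^{-C}})$ suffice. Representations of higher dimension therefore cost nothing, however many there are. In particular, reusable finite sets of every accuracy exist exactly when the group has finitely many irreducible representations in each dimension. The upper bound is false for uniformly random sets, and it is false in operator norm. The proof also shows that a finite group is quasirandom if and only if it has one element at which all nontrivial character ratios are small.

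**Keywords:** data augmentation, symmetry, representation growth, character ratios, quasirandom groups

## 1 Introduction

Data augmentation acts on the training set and leaves the learner untouched. One augmented dataset can therefore be passed to many models, including models that are designed later.

Tahmasebi, Weber and Jegelka [1] studied this reuse within one feature space. If the space has dimension $r$ and its invariant part has dimension $r_{\rm inv}$, they show that about $(r/r_{\rm inv})\log\min\{r,|G|\}$ random transformations give the rate of full augmentation for all invariant targets. When the feature space is not known in advance, the logarithm becomes $\log|G|$. This is of order $d\log d$ for permutations of $d$ objects, and it is infinite for rotations.

We therefore ask: *Which property of a group determines the cost of one augmentation set that works for all models?* Such a set must satisfy one constraint for each irreducible representation, and there may be far too many for a union bound. We show that only the low-dimensional ones affect the cost.

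### 1.1 Our Contributions

**A characterization for all compact groups.** Theorem 4.1 bounds the optimal size above and below by the logarithm of the number of irreducible representations of dimension $\mathrm{poly}(1/\varepsilon)$.

**Reuse in quasirandom groups.** Theorem 4.3 shows that, in the absence of small representations, $m$ transformations reduce the non-invariant risk of every model by almost exactly the factor $m$.

**The reach of random sampling.** Theorem 4.4 shows that random sets have constant overhead for permutations and for rotations in dimension at least three. For other groups, they must be unboundedly larger than optimal sets.

> *The cost of serving all models is set by the number of low-dimensional representations of the group.*

## 2 Related Work

**Partial augmentation.** Our setting is that of [1]. Tahmasebi and Weber [2] prove that $O(\varepsilon^{-1}\log|G|)$ elements enforce approximate symmetry on every function class. They extend sparse averaging to optimization and test-time symmetrization in [3, 4]. Klintebäck, Ortner and Silberman [5] compare random and quadrature-based augmentation for least squares.

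**Expansion in groups.** The uniform guarantees of [1, 2] control an operator norm, as in the Alon–Roichman theorem [6]. Smaller expanding sets are known for particular groups, such as $\mathrm{SO}(3)$ and $S_d$ [7, 8]. Expansion also restricts the number of representations of each dimension [9, 10], and our lower bound adapts that packing argument. Our main contribution is a converse. It holds for the normalized Hilbert–Schmidt norm, which is the norm that determines the risk.

**Characters and representation growth.** Strong character bounds are known for groups of Lie type and for symmetric groups [11, 12]. Here the group is arbitrary. Our only deep inputs are the counts of representations of simple groups in [13, 14], the first of which uses the classification of finite simple groups. Quasirandom groups were introduced by Gowers [15]. Choosing lifts along a chief series is familiar from Gaschütz's work on generating sets.

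## 3 Problem Statement

### 3.1 Models and Estimators

Let $G$ be a nontrivial compact group, possibly finite. A *model* is a probability space $(\mathcal X,\mu)$ with a measure-preserving action of $G$, together with a $G$-stable subspace $\mathcal F\subset L^2(\mu)$ of finite dimension $r$. We assume that $(T_gf)(x)=f(g^{-1}x)$ defines a continuous representation on $\mathcal F$. Its fixed subspace has dimension $r_{\rm inv}$.

The target $f^\star$ is bounded and invariant. We observe $n$ i.i.d. samples in one of two settings:

- *Density estimation:* $x_i$ has density $f^\star$. Put $y_i=1$ and $B=\|f^\star\|_\infty$.
- *Regression:* $x_i\sim\mu$, and $y_i$ is $f^\star(x_i)$ plus independent centered noise of variance $\sigma^2$. Put $B=\|f^\star\|_\infty^2+\sigma^2$.

For an orthonormal basis $(\phi_l)$ of $\mathcal F$, the projection estimator is $\widehat f=\frac1n\sum_{i,l}y_i\phi_l(x_i)\phi_l$. An *augmentation set* is a multiset $S=(s_1,\dots,s_m)$ in $G$. Training on the pairs $(s_jx_i,y_i)$ produces $\widehat f_S=\Pi_S\widehat f$, where $\Pi_S=\frac1m\sum_jT_{s_j}$.

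### 3.2 The Cost of Reuse

Let $\mathrm{Irr}(G)$ be the set of irreducible characters. Write $\widetilde\chi=\chi/\chi(1)$ for any character $\chi$. If $\rho$ is a unitary representation with character $\chi$, define
$$
Q_S(\chi)=\frac1{\chi(1)}\Big\|\frac1m\sum_i\rho(s_i)\Big\|_{\rm HS}^2=\frac1{m^2}\sum_{i,j}\widetilde\chi(s_i^{-1}s_j),
\qquad
\beta(S)=\sup_{1\ne\chi\in\mathrm{Irr}(G)}Q_S(\chi).
$$

**Proposition 3.1 (Worst-case risk).** *For every model and every invariant target,*
$$
\mathbb E\|\widehat f_S-\Pi_{\mathcal F}f^\star\|^2\le\frac Bn\big(r_{\rm inv}+\beta(S)(r-r_{\rm inv})\big).
$$
*Conversely, fix a rational $\kappa>1$ and consider regression with $f^\star=0$ and $\sigma>0$. Over models with $r/r_{\rm inv}=\kappa$, the ratio of this risk to the risk of full augmentation has supremum $1+(\kappa-1)\beta(S)$.*

Thus $\beta(S)\le\varepsilon$ means that $S$ at most doubles the full-augmentation bound in every model with $r/r_{\rm inv}\le1+1/\varepsilon$. We study
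$$
m(G,\varepsilon)=\min\{|S|:\beta(S)\le\varepsilon\}\in\mathbb N\cup\{\infty\}.
$$
A benchmark, proved in Appendix B, is
$$
\beta(S)\ge1/|S|-1/|G|. \tag{1}
$$

Let $R_x=R_x(G)$ count the irreducible characters of degree at most $x$, and let $\zeta_G(t)=\sum_{\chi\in\mathrm{Irr}(G)}\chi(1)^{-t}$. Both include the trivial character. The letter $C$ denotes absolute constants.

## 4 Main Results

**Theorem 4.1 (Only low-dimensional representations matter).** *For every compact group $G$ and every $0<\varepsilon\le1/9$,*
$$
\varepsilon\,\log R_{1/(3\sqrt\varepsilon)}(G)\ \le\ m(G,\varepsilon)\ \le\ \frac{C}{\varepsilon^2}\,\log\big(2R_{\varepsilon^{-C}}(G)\big).
$$

No assumption is made on the order, dimension, number of generators or composition factors of $G$. The two bounds immediately give exact criteria.

**Corollary 4.2.**

1. *$m(G,\varepsilon)$ is finite for all $\varepsilon>0$ if and only if $R_d(G)$ is finite for all $d$.*
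2. *Over a family of groups, $m(G,\varepsilon)$ is bounded for each $\varepsilon$ if and only if $R_d(G)$ is bounded for each $d$.*
3. *$m(G,\varepsilon)$ is polynomially bounded in $1/\varepsilon$ if and only if $\log R_d(G)$ is polynomially bounded in $d$.*

**Proof sketch for Theorem 4.1.** Random elements handle the small representations. We then adjust these elements along a normal series, imposing one condition for each nonabelian factor. It remains to show that every large irreducible representation $V$ is now controlled.

We follow the fixed subspaces of $\mathrm{End}(V)$ down the series and stop when they first become large. Positivity of the character bounds the multiplicities at that point. Each constituent is then controlled by the small representations, by the imposed conditions, or by a permutation action. In the last case we repeat the argument on that action. An arithmetic constraint on the sizes of successive actions makes the accumulated error small, regardless of the length of the series.

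When there are no small representations, the argument nearly attains (1).

**Theorem 4.3 (Quasirandom groups).** *Let $G$ be a finite group or a compact Lie group, and let $q$ be the least degree of a nontrivial irreducible character. For every $m$, some $S$ of size $m$ satisfies $\beta(S)\le 1/m+Cq^{-1/76}$. Moreover,*
$$
\frac1{2q^2}\ \le\ \inf_{g\in G}\ \sup_{1\neq\chi\in\mathrm{Irr}(G)}\frac{|\chi(g)|}{\chi(1)}\ \le\ Cq^{-1/76}.
$$

We next examine what happens without the adjustment step.

**Theorem 4.4 (Random sets).** *Let $S$ consist of $m$ independent Haar-random elements.*

1. *For every compact $G$ and $t>0$, we have $\mathbb P\big(\beta(S)>(5+16t)/m\big)\le e^{-t}\zeta_G(t)$.*
2. *Let $3\le|G|<\infty$, $\varepsilon\le1/9$ and $\delta\in(0,1)$. If $m\ge C\varepsilon^{-2}\big(\log(2R_{\varepsilon^{-C}}/\delta)+\log\log|G|\big)$, then $\beta(S)\le\varepsilon$ with probability at least $1-\delta$.*
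3. *For each $\varepsilon\le1/9$ there are $c_\varepsilon>0$ and finite groups of growing order with $m(G,\varepsilon)\le C\varepsilon^{-2}$ for which the following holds. If $m\le c_\varepsilon\log\log|G|$, then $\beta(S)=1$ with probability tending to one, and no set of size $m$ generates $G$.*

A set that does not generate $G$ has $\|\Pi_S-\Pi_G\|_{\rm op}=1$ on $L^2(G)$, where $\Pi_G$ is full averaging. Part 3 therefore shows that neither uniform sampling nor an operator-norm estimate can give Theorem 4.1.

**Remark 4.5 (A fixed model).** Apply Lemma A.4 to the non-invariant part of one space $\mathcal F$, and use (2) below. With probability $1-\delta$, a random $S$ gives risk at most $\frac Bn\big(r_{\rm inv}+(5+16\log\frac1\delta)\frac rm\big)$ for all invariant targets. This removes the factor $\log\min\{r,|G|\}$ from [1, Theorem 4.3].

## 5 Interpreting the Regimes of Reuse

**Constant overhead.** If $H$ is an open subgroup of $G$, then $\zeta_G(t)\le[G:H]\zeta_H(t)$. Indeed, at most $[G:H]$ irreducible characters lie over each $\theta\in\mathrm{Irr}(H)$, and their degrees are at least $\theta(1)$. Since $\zeta$ is also multiplicative over direct products, Fact A.1 gives $\zeta_G(2)\le C$ for $S_d$, $\mathrm{SO}(d)$ and $\mathrm O(d)$, uniformly in $d\ge3$. For these groups, $O(1/\varepsilon)$ random elements give $\beta(S)\le\varepsilon$ with probability $0.99$. On the sphere, one such set serves every harmonic cutoff.

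**Logarithmic overhead.** A finite abelian group has $R_1=|G|$. At fixed accuracy the cost is of order $d$ for sign flips and of order $\log d$ for cyclic shifts of $d$ coordinates.

**No finite set.** Suppose that the identity component $G^0$ of a compact Lie group is not semisimple. It then has infinitely many linear characters, and inducing them shows that $R_{[G:G^0]}(G)=\infty$. Hence $\beta(S)$ is bounded away from zero over all finite sets. If $G^0$ is semisimple, then $\zeta_G(2)<\infty$ and the rate $1/m$ is attained. Thus planar rotations admit no reusable finite set of high accuracy, while spatial rotations admit one of optimal order.

## 6 Conclusion

The size of an augmentation set that serves all projection estimators is governed by low-dimensional representation growth. Our bounds differ by polynomial factors in $1/\varepsilon$, both in the prefactor and in the dimension cutoff. We do not know whether $\varepsilon^{-2}$ can always be replaced by $\varepsilon^{-1}$. The construction uses a normal series of the group, and we make no claim about its running time.

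## References

1. B. Tahmasebi, M. Weber, S. Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418.
2. B. Tahmasebi, M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. ICLR, 2026.
3. B. Tahmasebi, M. Weber. Sparse data augmentation for optimization with provable guarantees. arXiv:2609.08133.
4. B. Tahmasebi, M. Weber. Test-time symmetrization: scaling laws for model-agnostic learning under structure. arXiv:2611.24032.
5. H. Klintebäck, C. Ortner, L. Silberman. The high cost of data augmentation for learning equivariant models. arXiv:2602.03118.
6. N. Alon, Y. Roichman. Random Cayley graphs and expanders. *Random Structures Algorithms* 5, 1994.
7. A. Lubotzky, R. Phillips, P. Sarnak. Hecke operators and distributing points on the sphere I. *Comm. Pure Appl. Math.* 39, 1986.
8. M. Kassabov. Symmetric groups and expander graphs. *Invent. Math.* 170, 2007.
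9. S. Wassermann. C\*-algebras associated with groups with Kazhdan's property T. *Ann. of Math.* 134, 1991.
10. R. Meshulam, A. Wigderson. Expanders in group algebras. *Combinatorica* 24, 2004.
11. D. Gluck. Sharper character value estimates for groups of Lie type. *J. Algebra* 174, 1995.
12. M. Larsen, A. Shalev. Characters of symmetric groups: sharp bounds and applications. *Invent. Math.* 174, 2008.
13. M. Liebeck, A. Shalev. Fuchsian groups, finite simple groups and representation varieties. *Invent. Math.* 159, 2005.
14. R. Guralnick, M. Larsen, C. Manack. Low degree representations of simple Lie groups. *Proc. Amer. Math. Soc.* 140, 2012.
15. W. T. Gowers. Quasirandom groups. *Combin. Probab. Comput.* 17, 2008.
16. M. Kearns, L. Saul. Large deviation methods for approximate probabilistic inference. UAI, 1998.
17. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

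## Appendix A: Preliminaries

Finite groups count as compact Lie groups. A *simple group* means a nonabelian finite simple group or a connected compact simple Lie group with trivial center. Integrals use Haar probability measure.

We use the standard packing bound: the unit ball of a real normed space of dimension $p$ contains at most $(1+2/\eta)^p$ points at mutual distances greater than $\eta$.

### A.1 Simple Groups and Normal Series

**Fact A.1.** *For fixed $t>1$, $\zeta_T(t)\to1$ as the order of the nonabelian finite simple group $T$ tends to infinity [13, Theorem 1.1]. Every connected compact Lie group with simple Lie algebra satisfies $R_d\le d$ for all $d$ [14].*

Consequently $\zeta_0:=\sup_T\zeta_T(3/2)$, taken over all simple groups, is finite.

An *admissible series* of a compact Lie group is a chain $G=N_0\supseteq\dots\supseteq N_\ell=1$ of closed normal subgroups in which each factor $X_j=N_{j-1}/N_j$ is one of the following:

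- a torus or an elementary abelian $p$-group;
- a product $T_1\times\dots\times T_k$ of simple groups permuted transitively by $G$.

**Lemma A.2.** *Every closed normal subgroup $K$ of a compact Lie group $G$ belongs to an admissible series. If $G/K$ embeds in $\mathrm U(d)$, then at most $3d^2$ nonabelian factors lie above $K$.*

*Proof.* For $Y=G/K$ and $Y=K$, start from the characteristic series $Y\supseteq Y^0\supseteq Z(Y^0)\supseteq Z(Y^0)^0\supseteq1$. Split the product of simple groups $Y^0/Z(Y^0)$ according to the $G$-orbits of its factors. Refine the finite factors into chief factors of $G$. This gives an admissible series.

For the count, assume $K=1$ and $G\le\mathrm U(d)$. At most $d^2$ factors have positive dimension. Let $M/N$ be a finite nonabelian factor. The group $(M\cap G^0)/M^0$ is finite and normal in the connected group $G^0/M^0$, so it is abelian. Its image in $M/N$ is an abelian normal subgroup, hence trivial. Thus $M/N$ survives as a factor of $G/G^0$.

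We finish as in the usual proof of Jordan's theorem. Let $E=\{g\in G:\|g-I\|_{\rm op}\le1/4\}$. Then $\langle E\rangle$ is open and normal, and its index is at most $9^{2d^2}$ by packing. Since $\|[g,h]-I\|\le2\|g-I\|\|h-I\|$, all sufficiently long iterated commutators of elements of $E$ lie in $G^0$. So $\langle E\rangle/G^0$ is nilpotent. The number of finite nonabelian factors is therefore at most $\log_{60}9^{2d^2}\le2d^2$. ∎

### A.2 Clifford Theory

Suppose that $g$ acts by conjugation on a compact group $X$, and let $\theta\in\mathrm{Irr}(X)$. If $g$ fixes $\theta$, there is a unitary $u$, unique up to a scalar, with $\rho_\theta(gxg^{-1})=u\rho_\theta(x)u^{-1}$. In that case put
$$
\tau(\theta,g)=|\operatorname{tr}u|/\theta(1).
$$
Otherwise put $\tau(\theta,g)=0$. When all of $G$ acts on $X$, let $A_\theta(g)=\int_G\tau(\theta,h^{-1}gh)\,dh$. This is the average of $\tau(\theta',g)$ over the $G$-orbit of $\theta$.

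Write $\pi_\Omega$ for the permutation character of a finite $G$-set $\Omega$. Call a character *ergodic* if it is $\pi_\Omega$ with $\Omega$ transitive, or $|\chi|^2$ with $\chi$ irreducible. Ergodic characters are nonnegative and contain the trivial character exactly once.

For a closed normal subgroup $N$, let $\psi^N(g)=\int_N\psi(gx)\,dx$. This is the character of the $N$-fixed subspace.

**Lemma A.3.** *Let $N$ be a closed normal subgroup of $G$.*

1. *If $\chi\in\mathrm{Irr}(G)$ lies over $\theta\in\mathrm{Irr}(N)$, and $O$ is the orbit of $\theta$, then $|\widetilde\chi|\le A_\theta\le\widetilde\pi_O$.*
2. *If $\psi$ is ergodic, then $\widetilde\psi\le\widetilde{\psi^N}$ pointwise.*

*Proof.* By Clifford's theorem, $\chi|_N=e\sum_{\theta\in O}\theta$. An element $g$ permutes the isotypic components. On a component that it preserves, it acts as $u_\theta\otimes w_\theta$, with $u_\theta$ as above and $w_\theta\in\mathrm U(e)$. Hence, for $x\in N$,
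$$
\chi(gx)=\sum_{\theta\text{ fixed by }g}\operatorname{tr}(u_\theta\rho_\theta(x))\operatorname{tr}w_\theta .
$$
Taking $x=1$ and using $|\operatorname{tr}w_\theta|\le e$ proves part 1.

The functions $x\mapsto\operatorname{tr}(u_\theta\rho_\theta(x))$ are orthonormal by Schur orthogonality. For $\psi=|\chi|^2$, this gives $\psi^N(g)=\sum|\operatorname{tr}w_\theta|^2$ and $\psi^N(1)=|O|e^2$. By Cauchy–Schwarz,
$$
|\widetilde\chi(g)|^2\le\Big(\frac1{|O|e}\sum|\operatorname{tr}w_\theta|\Big)^2\le\frac{\psi^N(g)}{\psi^N(1)} .
$$
For $\psi=\pi_\Omega$, the character $\psi^N$ counts the $N$-orbits preserved by $g$. These orbits have equal size, and every fixed point lies in a preserved orbit. This proves part 2. ∎

### A.3 A Tail Bound

**Lemma A.4.** *Let $S$ consist of $m$ independent Haar elements, and let $\chi$ be a character with no trivial constituent. Put $d=\chi(1)$ if $\chi$ is irreducible, and $d=1$ otherwise. For all $t>0$,*
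$$
\mathbb P\big(mQ_S(\chi)>5+16t\big)\le(ed)^{-t}.
$$

*Proof.* The matrices $v_i=\rho(s_i)/\sqrt{\chi(1)}$ are centered unit vectors in Hilbert–Schmidt norm. They satisfy $\mathbb E|\langle A,v_i\rangle|^2\le\|A\|^2/d^2$, by Schur orthogonality in the irreducible case and by Cauchy–Schwarz otherwise.

Put $W_i=v_1+\dots+v_i$ and $Y_i=(m+\|W_i\|^2)^{1/2}$. Concavity of the square root gives
$$
Y_i\le Y_{i-1}+\frac1{2\sqrt m}+\Delta_i,\qquad\Delta_i=\frac{\operatorname{Re}\langle W_{i-1},v_i\rangle}{Y_{i-1}} .
$$
Thus $\|W_m\|\le\frac32\sqrt m+\sum_i\Delta_i$. The $\Delta_i$ are martingale differences, bounded by $1$, with conditional variance at most $d^{-2}$.

Let $\Lambda=1+\log d\le d$. We use a moment bound of Kearns–Saul type [16]. Conditionally on the past, for $0\le\lambda\le\Lambda$,
$$
\mathbb Ee^{\lambda\Delta_i}\le1+\frac{\lambda^2e^\lambda}{2d^2}\le e^{2\lambda^2/\Lambda}.
$$
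For $\lambda\ge\Lambda$, the same final bound follows from $\Delta_i\le1$. Chernoff's method gives $\mathbb P(\sum_i\Delta_i\ge\sqrt{8mt})\le e^{-t\Lambda}$. Finally, $mQ_S(\chi)=\|W_m\|^2/m$ and $(\frac32+\sqrt{8t})^2\le5+16t$. ∎

## Appendix B: Proof of Proposition 3.1 and the Lower Bounds

**The risk.** Since $f^\star$ is invariant, so is $\mathbb E\widehat f=\Pi_{\mathcal F}f^\star$. The error is therefore $\Pi_S(\widehat f-\mathbb E\widehat f)$. For a unit vector $\phi\in\mathcal F$, we have $\operatorname{Var}\langle\widehat f,\phi\rangle\le\frac1n\mathbb E[y^2\phi(x)^2]\le B/n$. Hence
$$
\mathbb E\|\widehat f_S-\Pi_{\mathcal F}f^\star\|^2\le\frac Bn\|\Pi_S\|_{\rm HS}^2=\frac Bn\Big(r_{\rm inv}+\sum_{\chi\ne1}m_\chi\chi(1)Q_S(\chi)\Big), \tag{2}
$$
where $m_\chi$ is the multiplicity of $\chi$ in the complexification of $\mathcal F$. This proves the upper bound.

In regression with $f^\star=0$, the covariance is exactly $\sigma^2I/n$, so (2) is an equality. Take $\mathcal X=G\times[0,1]$. Let $W_\chi$ be spanned by the real and imaginary parts of the matrix coefficients of a nontrivial irreducible $\chi$. Its only constituents are $\chi$ and $\overline\chi$, which have the same $Q_S$. Choose finite-dimensional $E_1,E_2\subset L^2[0,1]$ so that $\mathcal F=(1\otimes E_1)\oplus(W_\chi\otimes E_2)$ has $r/r_{\rm inv}=\kappa$. The risk ratio is $1+(\kappa-1)Q_S(\chi)$, and we take the supremum over $\chi$. ∎

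**Inequality (1).** Let $U$ be a symmetric, conjugation-invariant neighborhood of the identity, of measure $u$. The class function $\varphi=u^{-1}\mathbf 1_U*\mathbf 1_U$ is continuous, nonnegative and positive definite, with $\varphi(1)=1$. It is therefore a convex combination of normalized irreducible characters, in which the trivial one has weight $u$. Hence
$$
\frac1m\le\frac1{m^2}\sum_{i,j}\varphi(s_i^{-1}s_j)\le u+\beta(S).
$$
The infimum of $u$ is $1/|G|$. ∎

**The lower bound in Theorem 4.1.** Let $\beta(S)\le\varepsilon$ and $d=\lfloor1/(3\sqrt\varepsilon)\rfloor$. Suppose that two inequivalent irreducible representations $\rho,\rho':G\to\mathrm U(j)$, with $j\le d$, satisfy $\|\rho(s)-\rho'(s)\|_{\rm op}\le1/2$ for all $s\in S$.

The representation $A\mapsto\rho(g)A\rho'(g)^*$ has no nonzero fixed vector, so its averaging operator satisfies $\|\Pi_S\|_{\rm HS}^2\le j^2\varepsilon\le1/9$. But $\|\Pi_SI-I\|_{\rm op}\le1/2$, which forces $\|\Pi_S\|_{\rm HS}^2\ge1/4$. This is a contradiction.

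By packing, there are at most $5^{2mj^2}$ irreducible representations of degree $j$. Summing over $j\le d$ gives $\log R_d\le4md^2\le m/\varepsilon$. ∎

## Appendix C: Small Representations Control Large Ones

Fix a compact Lie group $G$, an admissible series, and an integer $L\ge L_0:=\lceil e^{2\zeta_0}\rceil$. Put $D=L^{38}$. Note that $L\ge\max\{8,\zeta_0\}$.

Suppose that $X_j=T_1\times\dots\times T_k$ is nonabelian and $k<L$. Let $\mathcal B_j$ be the set of $g\in G$ that normalize some $T_i$ and satisfy
$$
\tau(\vartheta,g)>1/L\quad\text{for some }\vartheta\in\mathrm{Irr}(T_i)\text{ with }\vartheta(1)>L^{10}.
$$
For all other factors, let $\mathcal B_j=\emptyset$. Each $\mathcal B_j$ is conjugation-invariant and is a union of cosets of $N_j$.

Fix $g$, and let $x$ be Haar-random in $N_{j-1}$. Then $gx$ fixes the same pairs $(T_i,\vartheta)$ as $g$. For each such pair, Schur orthogonality gives $\mathbb E\,\tau(\vartheta,gx)^2=\vartheta(1)^{-2}$. By Markov's inequality,
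$$
\mathbb P(gx\in\mathcal B_j)\le kL^2\sum_{\vartheta(1)>L^{10}}\vartheta(1)^{-2}\le\frac{\zeta_0}{L^2}. \tag{3}
$$

Write $\nu(f)=\int f\,d\nu$.

**Theorem C.1.** *Let $\nu$ be a probability measure on $G$ such that*

- **(H1)** *$\nu(\operatorname{Re}\widetilde\chi)\le1/L$ for all nontrivial $\chi\in\mathrm{Irr}(G)$ with $\chi(1)\le D$;*
- **(H2)** *$\nu(\mathcal B_j)\le1/L$ for all $j$.*

*Then $\nu(|\widetilde\chi|^2)\le12/L$ for every $\chi\in\mathrm{Irr}(G)$ with $\chi(1)^2\ge L$.*

We assume (H1) and (H2) for the rest of this appendix.

### C.1 Products of Simple Groups

**Lemma C.2.** *Let $X_j=T_1\times\dots\times T_k$ be nonabelian, and let $\theta=\theta_1\otimes\dots\otimes\theta_k$ be a nontrivial irreducible character of $X_j$. Write $[k]$ for the $G$-set of simple factors.*

1. *$A_\theta\le\widetilde\pi_{[k]}+\theta(1)^{-1/2}$.*
2. *If $k<L$ and $\theta(1)\ge L^{18}$, then $\nu(A_\theta)\le3/L$.*

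*Proof.* Let $V_i$ afford $\theta_i$, and put $d_i=\theta_i(1)$ and $I=\{i:d_i\ge2\}$. If $g$ normalizes $T_i$, put $f_i(g)=\tau(\theta_i,g)$ and $\alpha_i(g)=f_i(g)^2$. Otherwise put $f_i(g)=d_i^{-1/2}$ and $\alpha_i(g)=0$.

**Step 1: A product bound.** We claim that
$$
\tau(\theta,g)\le\prod_{i\in I}f_i(g). \tag{4}
$$
We may assume that $g$ fixes $\theta$. Its intertwiner then permutes the tensor factors by unitary maps, so its normalized trace is a product over cycles. A fixed index $i$ contributes $\tau(\theta_i,g)$ in absolute value. A cycle of length $c\ge2$, on factors of dimension $d$, contributes the trace of one $d\times d$ unitary divided by $d^c$. This is at most $d^{1-c}\le d^{-c/2}$ in absolute value, which proves (4).

**Step 2: Part 1.** Let $u(g)\in[0,1]$ be the sum of $\log d_i/\log\theta(1)$ over the indices moved by $g$. By (4) and convexity,
$$
\tau(\theta,g)\le\theta(1)^{-u(g)/2}\le1-u(g)+\theta(1)^{-1/2}.
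$$
By transitivity, the average of $1-u$ over the conjugates of $g$ is $\widetilde\pi_{[k]}(g)$.

**Step 3: Splitting the product.** We turn to part 2. If some $d_i>L^{10}$, then $f_i\le1/L$ outside $\mathcal B_j$. In that case (4) and (H2) give $\nu(A_\theta)\le2/L$.

Assume now that all $d_i\le L^{10}$. A minimal $I_1\subseteq I$ with $\prod_{I_1}d_i\ge L^4$ has product at most $L^{14}$. So $I_2=I\setminus I_1$ also has product at least $L^4$.

Choose $t\in\{1,2\}$ uniformly. Form $J\subseteq I_t$ by keeping each index $i$ independently with probability $1-1/d_i$. Since $f_i^2\le d_i^{-1}+(1-d_i^{-1})\alpha_i$, the arithmetic–geometric mean inequality gives
$$
\tau(\theta,g)\le\frac12\sum_{t=1}^2\prod_{i\in I_t}f_i(g)^2\le\mathbb E_J\prod_{i\in J}\alpha_i(g). \tag{5}
$$
For $d\ge2$, we have $d^{-1}+(1-d^{-1})d^{-2}\le\frac5{4d}\le d^{-1/2}$. Therefore $\mathbb E\prod_Jd_i^{-2}\le L^{-2}$, and Markov's inequality gives
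$$
\mathbb P\Big(\prod_{i\in J}d_i^2<L\Big)\le1/L. \tag{6}
$$

**Step 4: Comparison with a small representation.** Let $H_i$ be the stabilizer of the pair $(T_i,\theta_i)$. A simple group has at most $\zeta_0d^{3/2}$ irreducible characters of degree $d$. Hence $[G:H_i]\le k\zeta_0L^{15}\le L^{17}$.

The group $H_J=\bigcap_{i\in J}H_i$ acts on $\bigotimes_{i\in J}\mathrm{End}(V_i)$ by conjugation with the intertwiners. Let $\omega_J$ be the induced character of $G$, with $\omega_\emptyset=1$. Then
$$
\widetilde\omega_J(g)=\int_G\prod_{i\in J}\alpha_i(h^{-1}gh)\,dh .
$$
The subgroup $N_{j-1}\le H_J$ fixes only the scalars in this tensor product. By Frobenius reciprocity, $\omega_J$ contains the trivial character exactly once. Also $\omega_J(1)\ge\prod_Jd_i^2$, and adding one index to $J$ multiplies $\omega_J(1)$ by at most $L^{17}L^{20}=L^{37}$.

If $\prod_Jd_i^2\ge L$, it follows that some $J'\subseteq J$ has $L\le\omega_{J'}(1)\le D$. Since $0\le\alpha_i\le1$, hypothesis (H1) gives
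$$
\nu(\widetilde\omega_J)\le\nu(\widetilde\omega_{J'})\le\frac1{\omega_{J'}(1)}+\frac1L\le\frac2L .
$$
With (5) and (6), this yields $\nu(A_\theta)\le\mathbb E_J\,\nu(\widetilde\omega_J)\le3/L$. ∎

### C.2 Descent

Let $\mathcal Z$ be the set of integers $z\ge L^4$ of the form $b2^i$ with $1\le b<L$ and $i\ge0$. Summing one geometric series for each $b$ gives
$$
\sum_{z\in\mathcal Z}2z^{-1/2}\le\frac{2L\cdot L^{-2}}{1-2^{-1/2}}\le\frac7L. \tag{7}
$$

**Lemma C.3.** *Let $\psi$ be ergodic with $\psi(1)\ge L$. Either $\nu(\widetilde\psi)\le4/L$, or there are a transitive $G$-set $\Omega$ with $|\Omega|\ge L$ and an integer $z\ge L^4$ such that*
$$
\nu(\widetilde\psi)\le\nu(\widetilde\pi_\Omega)+2z^{-1/2}.
$$
*If $\psi$ is a permutation character, the second alternative can be taken with $z\in\mathcal Z$ and $|\Omega|<z\le\psi(1)$.*

*Proof.* Put $\psi_j=\psi^{N_j}$, so that $\psi_0=1$ and $\psi_\ell=\psi$. Each $\psi_j$ is nonnegative and contains the trivial character once. Take the least $j$ with $a:=\psi_j(1)\ge L$. Put $b=\psi_{j-1}(1)<L$ and $X=X_j$.

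Let $\xi$ maximize $\nu(\operatorname{Re}\widetilde\xi)$ among the nontrivial irreducible constituents of $\psi_j$. By Lemma A.3(2),
$$
\nu(\widetilde\psi)\le\nu(\widetilde\psi_j)\le\frac1a+\max\{0,\nu(\operatorname{Re}\widetilde\xi)\}. \tag{8}
$$
If $\xi(1)\le D$, then (H1) gives the first alternative. Assume therefore that $D<\xi(1)<a$.

Regard $\xi$ as a character of $G/N_j$. Let it lie over $\theta\in\mathrm{Irr}(X)$, with orbit $O$. By Lemma A.3(1), the maximum in (8) is at most $\nu(A_\theta)\le\nu(\widetilde\pi_O)$. Since $\psi_j\ge0$, the multiplicity of $\theta$ in $\psi_j|_X$ satisfies
$$
\int_X\psi_j\overline\theta\le\theta(1)\int_X\psi_j=\theta(1)\,b .
$$
Consequently
$$
L^{38}<\xi(1)\le|O|\,\theta(1)^2L. \tag{9}
$$

**Case 1: $X$ is abelian.** By (9), $|O|>L^{37}$. The second alternative holds with $\Omega=O$ and $z=a$.

Suppose in addition that $\psi$ is a permutation character. Then so is $\psi_j$, and $X$ has $b$ orbits of common size $a/b>1$ on the underlying set. So $X$ is not a torus. It is an elementary abelian $p$-group, and $a/b$ is a power of $p$.

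If $p=2$, then $a\in\mathcal Z$ and $|O|\le\xi(1)<a$, as required.

If $p$ is odd, take instead $\Omega=\{\{\theta',\overline{\theta'}\}:\theta'\in O\}$. This is a quotient of $O$, so $\widetilde\pi_O\le\widetilde\pi_\Omega$, and $|\Omega|\ge|O|/2\ge L$. Each pair consists of two distinct characters, and both occur in the real character $\psi_j|_X$. Thus $|\Omega|\le a/2$. Take $z$ to be the power of two in $(a/2,a]$.

**Case 2: $X$ is nonabelian and $|O|\ge L$.** Here $\theta$ is nontrivial, so $\theta(1)\ge2$ and $|O|\le a/2$. Take $\Omega=O$, and let $z$ be the power of two in $(a/2,a]$.

**Case 3: $X=T_1\times\dots\times T_k$ is nonabelian and $|O|<L$.** By (9), $\theta(1)>L^{18}$. If $k<L$, then (8) and Lemma C.2(2) give the first alternative.

Suppose that $k\ge L$. Each character in $O$ is nontrivial on at most $\log_2\theta(1)$ simple factors. By transitivity, these sets of factors cover $[k]$. Hence
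$$
k\le L\log_2\theta(1)\le\theta(1)/2 .
$$
Take $\Omega=[k]$, and let $z$ be the power of two in $(\theta(1)/2,\theta(1)]$. Then $|\Omega|<z\le a$, and the required inequality follows from (8) and Lemma C.2(1). ∎

### C.3 Proof of Theorem C.1

Start with a transitive permutation character $\pi$ of degree at least $L$, and apply Lemma C.3 repeatedly. The integers and sets produced satisfy
$$
z_1>|\Omega_1|\ge z_2>|\Omega_2|\ge\cdots .
$$
The process therefore ends in the first alternative, and it uses each element of $\mathcal Z$ at most once. By (7), $\nu(\widetilde\pi)\le4/L+7/L=11/L$.

One further application of the lemma, to $\psi=|\chi|^2$, gives $\nu(|\widetilde\chi|^2)\le11/L+2/L^2\le12/L$. ∎

## Appendix D: Proof of the Upper Bound in Theorem 4.1

Take $L=\max\{L_0,\lceil48\varepsilon^{-2}\rceil\}$, so that $D=L^{38}\le\varepsilon^{-C}$. Put $R=R_D(G)$, which we may assume finite. We show that every $m\ge CL\log(2R)$ admits a set of size $m$ with $\beta(S)\le\varepsilon$.

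First let $G$ be a Lie group. Let $K$ be the intersection of the kernels of the irreducible representations of degree at most $D$. Fix an admissible series through $K$. Since $G/K$ embeds in $\mathrm U(DR)$, Lemma A.2 shows that at most $3D^2R^2$ nonabelian factors lie above $K$.

**Step 1: Reduction to (H1) and (H2).** Let $\nu_S$ be the distribution of $s_i^{-1}s_{i'}$ for a uniformly random ordered pair $i\ne i'$. Then
$$
Q_S(\chi)=\frac1m+\Big(1-\frac1m\Big)\nu_S(\operatorname{Re}\widetilde\chi). \tag{10}
$$
Suppose that $\nu_S$ satisfies (H1) and (H2). Use (H1) for degrees at most $D$. For larger degrees, use Theorem C.1 and Cauchy–Schwarz. This gives
$$
\beta(S)\le\frac1m+\sqrt{12/L}, \tag{11}
$$
which is at most $\varepsilon$.

**Step 2: Sampling.** Draw $S$ independently from Haar measure. By (10), $\nu_S(\operatorname{Re}\widetilde\chi)\le Q_S(\chi)$. Lemma A.4 therefore gives
$$
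\mathbb P(\text{(H1) fails})\le R\,e^{-(m/L-5)/16}. \tag{12}
$$
For (H2), we use Hoeffding's representation of a U-statistic [17]. Put $h=\lfloor m/2\rfloor$. The variable $h\nu_S(\mathcal B_j)$ is the average, over all reorderings of $S$, of
$$
\sum_{i\le h}\mathbf 1\{s_{2i-1}^{-1}s_{2i}\in\mathcal B_j\}.
$$
Each such sum is binomial, with success probability at most $\zeta_0/L^2$ by (3). Jensen's inequality gives $\mathbb E\,L^{h\nu_S(\mathcal B_j)}\le e^{h\zeta_0/L}$. Hence
$$
\mathbb P\big(\nu_S(\mathcal B_j)>1/L\big)\le(e^{\zeta_0}/L)^{h/L}\le L^{-m/(6L)}. \tag{13}
$$
For $m\ge CL\log(2R)$ with $C$ large, both the bound in (12) and $3D^2R^2L^{-m/(6L)}$ are at most $1/4$. Fix an $S$ that satisfies (H1), and that satisfies (H2) for all factors above $K$.

**Step 3: Adjusting along the series.** Treat the factors below $K$ in increasing order of $j$. At stage $j$, replace each $s_i$ by $s_ix_i$, where the $x_i$ are independent Haar elements of $N_{j-1}$. By (3),
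$$
\mathbb E\,\nu_S(\mathcal B_j)\le\zeta_0/L^2\le1/L.
$$
Fix an outcome with $\nu_S(\mathcal B_j)\le1/L$.

This replacement does not change $S$ modulo $N_{j-1}$. It preserves (H1), because $N_{j-1}\subseteq K$. It also preserves the condition for every $j'<j$, because $\mathcal B_{j'}$ is a union of cosets of $N_{j'}\supseteq N_{j-1}$. After the last stage, both (H1) and (H2) hold.

**Step 4: General compact groups.** For each nontrivial $\chi\in\mathrm{Irr}(G)$, the set $\{S\in G^m:Q_S(\chi)\le\varepsilon\}$ is closed. Any finitely many characters factor through a Lie quotient $G'$, and $R_D(G')\le R$. By Steps 1–3, these closed sets have the finite intersection property. Since $G^m$ is compact, they have a common point. ∎

## Appendix E: Proofs of Theorems 4.3 and 4.4

**Proof of Theorem 4.3.** Let $L$ be the largest integer with $L^{38}<q$. By enlarging $C$, we may assume that $L\ge L_0$ and $m\ge2$. Hypothesis (H1) is then vacuous, and $K=G$.

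Step 3 of Appendix D produces, for any $m\ge2$, a set satisfying (H2). Inequality (11) gives the bound on $\beta(S)$. For $m=2$, the measure $\nu_S$ is supported on $g=s_1^{-1}s_2$ and its inverse. Theorem C.1 then gives $|\widetilde\chi(g)|^2\le12/L$ for every nontrivial irreducible $\chi$.

For the lower bound, suppose that all nontrivial character ratios at $g$ are at most $\gamma\le1$. Let $\chi$ be nontrivial and irreducible of degree $q$. Write $|\chi|^2=1+\xi$, where $\xi$ has degree $q^2-1$ and no trivial constituent. Then
$$
1\le|\chi(g)|^2+|\xi(g)|\le2q^2\gamma .\qquad∎
$$

**Proof of Theorem 4.4.** Part 1 follows by summing Lemma A.4 over the nontrivial irreducible characters.

For part 2, a finite group has at most $\log|G|$ nonabelian factors. Apply (12), and apply (13) to all of these factors. Then (H1) and (H2) hold with probability at least $1-\delta$, and (11) gives the claim.

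For part 3, fix $k\ge6$ with $k-1>\varepsilon^{-C}$, and let $G=A_k^M$ be a power of the alternating group, with $M\to\infty$. Every nontrivial irreducible character has degree at least $k-1$. Theorem 4.1 therefore gives $m(G,\varepsilon)\le C\varepsilon^{-2}$.

For small $c_\varepsilon$ and large $M$, the condition $m\le c_\varepsilon\log\log|G|$ implies $|A_k|^m\le\sqrt M$. With probability at least $1-e^{-\sqrt M}$, there is then a coordinate in which every element of the random set $S$ is the identity. On this event, $\beta(S)=1$.

Finally, for any set of size $m$, the pigeonhole principle gives two coordinates that agree in all of its elements. The set therefore lies in a proper subgroup. ∎
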